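\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Mlin}{\mathcal{M}_{\mathrm{lin}}}

\title{\bf Only Regression Weights Escape the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the conditional mean of a continuous treatment is linear in the controls, the regression coefficient on the treatment is a weighted average of its marginal effects. This paper asks which other averages can be learned under the same assumption. We consider every continuous way of measuring an effect within a covariate cell and weighting it across cells. Regression is uniformly consistent whenever the number of controls is $o(n)$. Apart from reweightings of regression by a function of the fitted treatment, every other measure can be estimated uniformly consistently if and only if the number of cells is $o(n\log n)$, exactly as if linearity had not been assumed. With $d$ binary controls, regression needs $n\gg d$ at most, and everything else needs $n\gg 2^d/d$. The same dichotomy holds for any finite-dimensional first stage, and it implies that no such first stage helps to estimate the unweighted average marginal effect.
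\end{abstract}

\section{Introduction}

Consider a researcher who regresses earnings on the length of a training program and forty indicator variables. The effect of training varies with its length and across workers, so the coefficient is at best an average of many marginal effects. The weights in this average were chosen by least squares, and they need not describe any population of interest \citep{AS}. It is tempting to keep the assumptions that justified the regression and use a more flexible method to estimate a more appealing average. We show that, with many controls, this cannot be done.

Our starting point is \citet{K}. Building on \citet{Y} and \citet{AK}, he shows that if $\E[T\mid X]$ is linear in the controls $X$, the coefficient on the treatment $T$ equals a convex average of the derivatives of $\E[Y\mid T,X]$. He calls this average the Naive Regression-Weighted Effect (NRWE). He argues that it is the right baseline because it is easy to compute and has the smallest variance bound in a class of average derivatives; see also \citet{H} and \citet{Yu}. He closes by asking why one should use regression rather than a nonparametric method, and suggests efficiency and stability as reasons. These arguments leave open that other averages are available at a moderate cost in variance.

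We prove three results. First, under a linear first stage, the NRWE and its reweightings by a function of $\E[T\mid X]$ are the \emph{only} effect measures that can be estimated once the number of covariate cells is of order $n\log n$. The competitors may have weights that depend on the outcome, and they may be nonlinear in the marginal effects. Below that threshold every measure can be estimated without linearity. The assumption therefore reduces the required sample size exponentially for regression and leaves the threshold unchanged for everything else.

Second, we settle the same question when any other finite-dimensional summary of the treatment distribution takes the place of its mean. A measure escapes the threshold exactly when it is unaffected by pooling cells that share the summary. For the unweighted average marginal effect, no continuous summary of any finite dimension works, even if an oracle supplies it.

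Third, the special position of regression survives two changes in the setup. Smoothness in the controls does not remove the curse from the other measures. And with continuous controls, weighting schemes that depend on the design in a completely arbitrary way are learnable only if they average the within-cell least squares slopes.

That a correct model for $\E[T\mid X]$ suffices for regression-type estimators goes back at least to \citet{RMN}. The closest converse is in \citet{YS}. They study models with a correctly specified coefficient and show that an instrument function cannot be estimated locally uniformly unless it is a weighted combination of the centered moments that the researcher has modeled. Their result concerns a nuisance function for a fixed target. Ours concerns the choice of target, applies to every estimator, and locates the threshold. The uniform point of view, and the use of randomly assigned cells to obtain impossibility results, come from \citet{RR}; see also \citet{SP}.

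For a binary treatment, \citet{Z} prove a lower bound of order $K/(n\log n)$ for the average treatment effect with $K$ cells, and an upper bound of order $K/n$. The scale $n\log n$ and the methods behind it originate in the estimation of functionals of discrete distributions \citep{VV,J,WY}. Our lower bound adapts the Chebyshev moment matching of \citet{WY}, and our upper bound is related to the smoothed estimators of \citet{O}. What we add is a form of each argument that does not depend on the functional, which is what permits a classification. Finally, collapsibility is a classical property of effect measures \citep{GRP,C}, and propensity scores are a classical means of dimension reduction \citep{RoRu,HI,IvD}. Our second result shows that collapsibility over the score is necessary, as well as sufficient, for the score to lift the curse.

\section{The Single-Cell Case}

We begin with one value of the controls. Let $T\in[0,1]$ and $Y\in[-1,1]$. For a function $g$ on $[0,1]$, put $\|g\|=\max\{\sup|g|,\sup|g'|,\mathrm{Lip}(g')\}$, and let $\cG$ be the space on which this norm is finite. Fix $B>1$, and let $\cQ$ be the set of densities $q$ with $q\ge 1/B$ and $\|q\|\le B$, with the $C^1$ topology.

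A \emph{cell} is a distribution $P$ of $(T,Y)$ whose treatment density $q_P$ lies in $\cQ$ and whose response $m_P(t)=\E_P[Y\mid T=t]$ satisfies $\|g_P\|\le 3B$, where $g_P=m_Pq_P$. This is a smoothness bound on $m_P$, written in a form that is preserved when cells are pooled. The set $\cC$ of cells is convex. By the Arzel\`a--Ascoli theorem it is compact under weak convergence, and $P\mapsto(q_P,m_P)$ is continuous into $C^1\times C^1$.

\begin{definition}
An \emph{effect measure} is a pair $(\tau,w)$ of continuous functions on $\cC$ such that $w>0$, and $\tau(P)=b$ whenever $m_P(t)=a+bt$.
\end{definition}

Here $\tau$ is the effect reported for a cell and $w$ is the weight that the cell receives. The only substantive requirement is that a straight line be assigned its slope. The main examples take a weight function $A_P(t)\ge0$ and set
\[
w(P)=\int_0^1A_P(t)\,dt,\qquad \tau(P)=\frac1{w(P)}\int_0^1m_P'(t)A_P(t)\,dt .
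\]
Table~\ref{tab} lists several. Nonlinear summaries, such as $\tau(P)=\max_tm_P'(t)$, also qualify. We write
\[
\mu(P)=\E_P[T],\qquad \beta(P)=\frac{\cov_P(T,Y)}{\var_P(T)} .
\]
Yitzhaki's theorem says that the first row of the table has $\tau=\beta$ and $w=\var_P(T)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Measure & $A_P(t)$ & Sufficient first stage\\
\midrule
NRWE & $\int_t^1(u-\mu)q(u)\,du$ & mean\\
Median split \citep{W} & $\min\{F(t),1-F(t)\}$ & median\\
Average slope \citep{GP} & $\int_t^1(u-\mu)q(u)\,du/\var_P(T)$ & mean and variance\\
Contrast of two doses & $1\{t_1\le t\le t_2\}$ & $q(t_1)$ and $q(t_2)$\\
Average marginal effect & $q(t)$ & none\\
Density-weighted \citep[cf.][]{PSS} & $q(t)^2$ & none\\
Gini \citep{OY} & $F(t)(1-F(t))$ & none\\
\bottomrule
\end{tabular}
\caption{Effect measures. $F$ is the distribution function of $q$. The last column refers to continuous finite-dimensional first stages and is explained in Section~\ref{sec:first}.}\label{tab}
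\end{table}

\section{Effect Measures and Multivariate Regression}

Now let $X$ take values in a Borel set $\cX\subset\R^d$ with $K\le\infty$ points. With $d$ binary controls, $K=2^d$. A data generating process (DGP) $\PP$ consists of an arbitrary distribution of $X$ and a measurable family of cells $P_x\in\cC$, the conditional distributions of $(T,Y)$. An effect measure defines the estimand
\[
\theta(\PP)=\frac{\E[w(P_X)\,\tau(P_X)]}{\E[w(P_X)]}.
\]
Under conditional independence of treatment, the derivatives $m_{P_x}'$ are average causal marginal effects. Our results concern $\theta$ itself and do not use that assumption.

Let $\cM$ be the set of all DGPs, and let $\Mlin$ be the subset in which $\mu(P_x)$ is an affine function of $x$. For an i.i.d.\ sample of size $n$, the minimax risk over a set $\mathcal P$ of DGPs is
\[
R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\PP\in\mathcal P}\E_\PP|\hat\theta-\theta(\PP)|.
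\]
Estimators may be randomized. The set $\cX$, and with it $d$ and $K$, may vary with $n$. Unless stated otherwise, constants do not depend on $n$, $d$, $K$ or $\cX$.

\subsection{What a Linear First Stage Allows Us to Learn}

Call $(\tau,w)$ a \emph{regression measure} if, for some continuous $c>0$,
\[
\tau(P)=\beta(P)\quad\text{and}\quad w(P)=c(\mu(P))\,\var_P(T)\qquad\text{for all }P\in\cC .
\]
A constant $c$ gives the NRWE. On $\Mlin$, a general $c$ gives the coefficient on $T$ when observations are weighted by $c(\E[T\mid X])$.

\begin{prop}[Uniqueness of the Regression Estimand]\label{p:main}
Fix an effect measure.
\begin{enumerate}[label=(\alph*)]
\item If it is a regression measure, then $R_n(\Mlin)\to0$ whenever $d/n\to0$, for any $K$. For the NRWE, $R_n(\Mlin)\le C(n^{-1/2}+d/n)$.
\item If it is not a regression measure, then
\[
R_n(\Mlin)\to0\quad\Longleftrightarrow\quad \frac{K}{n\log n}\to0 .
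\]
Moreover, for all large $n$, the risk is at least a positive constant times
\begin{equation}\label{rate}
\frac1{\sqrt n}+\min\Big\{1,\frac K{n\log n}\Big\}.
\end{equation}
\item With $\cM$ in place of $\Mlin$, the conclusions of (b) hold for every effect measure.
\item For the average slope and the Gini measure, both $R_n(\Mlin)$ and $R_n(\cM)$ are of exact order \eqref{rate}.
\end{enumerate}
\end{prop}

All proofs are in the Appendix. The bound for the NRWE in (a) is attained by OLS with its denominator bounded away from zero. Part (b) is the main statement, and it does not require the competing measure to be far from the NRWE. Any fixed departure from the regression form brings back the full threshold, although the size of the error depends on the departure. In particular, (d) gives the price of merely undoing the variance weighting across cells.

The reason is that a cell observed only once reveals nothing beyond what a pooled cell would reveal. Two populations whose cells pool to the same distribution are therefore hard to tell apart, and a learnable measure must give them the same value. Linearity fixes the mean of $T$ in each cell but leaves the rest of its distribution free. Among cells with a common mean, $\cov_P(T,Y)$ and $\var_P(T)$ average correctly under pooling, and the proof shows that nothing else does.

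\subsection{Other First Stages}\label{sec:first}

A researcher who prefers a different measure might try to model more of the treatment distribution. A \emph{first stage} is any continuous map $s:\cQ\to\R^k$. For $z\in s(\cQ)$, let $\cC_z=\{P\in\cC:s(q_P)=z\}$. Let $\cM_z$ be the set of DGPs with all cells in $\cC_z$. On $\cM_z$ the first stage is a known constant, so a lower bound there applies even if an oracle reveals the first stage. Write $v=w\tau$.

\begin{definition}
An effect measure is \emph{collapsible over $s$} if, for every $z$ and all probability measures $\Pi_+,\Pi_-$ on $\cC_z$ with $\int P\,d\Pi_+=\int P\,d\Pi_-$,
\[
\int v\,d\Pi_+=\int v\,d\Pi_-\qquad\text{and}\qquad\int w\,d\Pi_+=\int w\,d\Pi_- .
\]
\end{definition}

\begin{prop}[Dichotomy]\label{p:dich}
Fix an effect measure and a first stage $s$, and put $Z_i=s(q_{P_{X_i}})$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the measure is collapsible over $s$. Then $R_n(\mathcal P_n)\to0$ for any models $\mathcal P_n\subset\cM$ in which estimates $\hat Z_i$ are available with
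\[
\sup_{\PP\in\mathcal P_n}\E_\PP\Big[\frac1n\sum_{i=1}^n\min\{1,|\hat Z_i-Z_i|\}\Big]\to0 .
\]
\item Otherwise, there is a $z$ such that $R_n(\cM_z)$ is at least a positive constant times \eqref{rate} for all large $n$.
\item In either case, $R_n(\cM)\to0$ if $K/(n\log n)\to0$.
\end{enumerate}
\end{prop}

Thus a first stage either removes the restriction on $K$ entirely or leaves it where it was. The next result determines which case occurs for the leading examples.

\begin{corollary}\label{c:class}
\begin{enumerate}[label=(\roman*)]
\item Let $s(q)=\int\phi q$, with $\phi$ continuous and strictly increasing. A measure is collapsible over $s$ if and only if, for some continuous $c>0$,
\[
v(P)=c(s(q_P))\,\cov_P(\phi(T),Y),\qquad w(P)=c(s(q_P))\,\cov_P(\phi(T),T).
\]
\item No effect measure is collapsible over a constant first stage.
\item The average marginal effect, the density-weighted measure and the Gini measure are not collapsible over any first stage, whatever its dimension $k$.
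\end{enumerate}
\end{corollary}

\citet{K} cautions that linearity of the first stage is not preserved by monotone transformations of $T$. Part (i) shows that the choice of transformation also determines the estimand. If it is $\E[\phi(T)\mid X]$ that is modeled correctly, the only within-cell effect that escapes the threshold is the slope that uses $\phi(T)$ as an instrument for $T$. Part (iii) says that no fixed list of conditional moments, quantiles or density values can serve as a propensity score for the average marginal effect. The first four entries in the last column of Table~\ref{tab} follow from the definition, because $v$ and $w$ are linear in $P$ once the stated summary is held fixed.

\subsection{Why Smoothness and More General Weights Do Not Help}

The lower bounds above allow neighboring cells to be unrelated. Imposing smoothness leads to the usual form of the curse. Let $\cX=[0,1]^d$ with $d$ fixed, and let $\alpha\ge1$ be an integer. Let $\Mlin^{\alpha,H}$ contain the DGPs in $\Mlin$ for which $x\mapsto(q_{P_x},g_{P_x})\in\cG\times\cG$ has continuous partial derivatives up to order $\alpha$, bounded in norm by $H$. The distribution of $X$ remains unrestricted.

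\begin{prop}[Smooth Dependence on the Controls]\label{p:smooth}
Let $d>4\alpha$ and $H\ge H_0(B,d,\alpha)$. For every effect measure that is not a regression measure, there is a $c>0$, which may depend on $d$ and $\alpha$, such that
\[
R_n(\Mlin^{\alpha,H})\ge c\,(n\log n)^{-2\alpha/d}\qquad\text{for all large }n .
\]
\end{prop}

On the same model, the NRWE has risk $O(n^{-1/2})$.

We have also required the effect and weight of a cell to be continuous functions of that cell alone. Our last result does not refer to an effect measure at all. For $\PP\in\Mlin$, write the within-cell linear projection as
\[
\E[Y\mid T=t,X=x]=a(x)+\beta(x)t+r(t,x),\qquad \beta(x)=\beta(P_x),
\]
and measure outcome noise by $\sigma(t,x)=\min_y\E[\,|Y-y|\mid T=t,X=x]$. A \emph{linear twin} of $\PP$ is a DGP with the same distribution of $X$ and the same $\E[T\mid X]$, whose response is exactly $\tilde a(x)+\beta(x)t$ for some function $\tilde a$.

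\begin{prop}[Linear Twins]\label{p:twin}
Let $\PP\in\Mlin$ satisfy $|r|\le\rho$ and $\sigma\ge3\rho$ everywhere, for some $\rho>0$. There is a set $\mathcal T$ of linear twins, contained in $\Mlin$ with $B$ replaced by a constant $B'(B,\rho)$, such that for every $n$ and every event $A$,
\[
\PP^n(A)\le\sup_{\tilde\PP\in\mathcal T}\tilde\PP^n(A)+\frac{n^2}2\sum_x\PP(X=x)^2 .
\]
\end{prop}

If $X$ has no atoms, the last term is zero. No test that is valid for all linear responses then has power against $\PP$. If in addition $\beta(x)$ is constant, then \emph{every} estimator that is uniformly consistent for a constant effect converges under $\PP$ to the OLS coefficient, whatever it was designed to estimate.

\begin{corollary}\label{c:any}
Assign to each distribution of $(T,X)$, in any way, a probability measure $W$ on $[0,1]\times\cX$ whose second marginal $W_X$ is absolutely continuous with respect to the distribution of $X$. Let $\theta=\int\partial_t\E[Y\mid t,x]\,dW$. Suppose that $\cX$ is fixed and that, for every $B$, this estimand has a uniformly consistent estimator on $\Mlin$. Then
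\[
\theta(\PP)=\int\beta(x)\,dW_X(x)
\]
at every $\PP\in\Mlin$ under which $X$ has no atoms.
\end{corollary}

\begin{remark}
Some restriction on atoms is needed for weights this general. Let $S=\sum_x\PP(X=x)^2\ge1/K$. Sum $\mathrm{sign}(T_i-T_j)(Y_i-Y_j)$ over pairs with $X_i=X_j$, and divide by the corresponding sum of $|T_i-T_j|$. After division by $n^2S$, each sum has variance $O(1/(n\sqrt S)+1/(n^2S))$. When $K=o(n^2)$, the ratio is therefore consistent for a Gini measure that weights cells by their \emph{squared} frequencies.
\end{remark}

\subsection{Numerical Illustration}

Let $X$ consist of 40 independent fair indicators, and let $Y\in\{-1,1\}$. Let $\ell_3(t)=20t^3-30t^2+12t-1$, which is orthogonal to $1$ and $t$ on $[0,1]$. In the first DGP, each cell has a fixed label $U_x=\pm1$, and
\[
q_x(t)=1+\tfrac12U_x\ell_3(t),\qquad m_x(t)=0.2\,t-0.4\,U_x .
\]
In the second DGP, every cell is the equal mixture of these two types:
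\[
q_x(t)=1,\qquad m_x(t)=0.2\,t-0.2\,\ell_3(t).
\]
Both have $\E[T\mid X]=1/2$. In the first, every marginal effect equals $0.2$. In the second, the average marginal effect is $m_x(1)-m_x(0)=-0.2$.

Suppose that the labels were assigned by coin flips. The two samples then have the same distribution unless two observations share a cell. With $n=100{,}000$, this has probability below $0.005$, so the two error probabilities of any test for the sign of the average marginal effect sum to more than $0.995$. The NRWE equals $0.2$ in both DGPs, and OLS estimates it with a standard error of about $0.01$.

\section{Conclusion}

The weights of linear regression are often treated as an accident of the estimator. Under the assumption that makes regression interpretable, they are essentially the only weights that can be learned with many controls. Our results concern uniform guarantees for bounded variables, with an unknown distribution of the controls. They do not rule out other estimands when cells are well populated, or when the researcher has a credible model for the outcome or for the whole treatment density. They show that a change of estimand requires such an additional assumption, and Proposition~\ref{p:dich} tells the researcher which features of the treatment distribution would be enough.

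\begin{thebibliography}{99}\small
\bibitem[Angrist and Krueger(1999)]{AK} J. Angrist and A. Krueger. Empirical strategies in labor economics. \emph{Handbook of Labor Economics}, vol.~3A, 1999.
\bibitem[Aronow and Samii(2016)]{AS} P. Aronow and C. Samii. Does regression produce representative estimates of causal effects? \emph{American Journal of Political Science} 60, 2016.
\bibitem[Colnet et~al.(2023)]{C} B. Colnet, J. Josse, G. Varoquaux and E. Scornet. Risk ratio, odds ratio, risk difference\ldots\ Which causal measure is easier to generalize? arXiv:2303.16008, 2023.
\bibitem[Graham and Pinto(2022)]{GP} B. Graham and C. Pinto. Semiparametrically efficient estimation of the average linear regression function. \emph{Journal of Econometrics} 226, 2022.
\bibitem[Greenland et~al.(1999)]{GRP} S. Greenland, J. Robins and J. Pearl. Confounding and collapsibility in causal inference. \emph{Statistical Science} 14, 1999.
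\bibitem[Hines et~al.(2023)]{H} O. Hines, K. Diaz-Ordaz and S. Vansteelandt. Optimally weighted average derivative effects. arXiv:2308.05456, 2023.
\bibitem[Hirano and Imbens(2004)]{HI} K. Hirano and G. Imbens. The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}. Wiley, 2004.
\bibitem[Imai and van Dyk(2004)]{IvD} K. Imai and D. van Dyk. Causal inference with general treatment regimes. \emph{Journal of the American Statistical Association} 99, 2004.
\bibitem[Jiao et~al.(2015)]{J} J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory} 61, 2015.
\bibitem[Kunievsky(2025)]{K} N. Kunievsky. Linear regression in a nonlinear world. arXiv:2512.13645, 2025.
\bibitem[Olkin and Yitzhaki(1992)]{OY} I. Olkin and S. Yitzhaki. Gini regression analysis. \emph{International Statistical Review} 60, 1992.
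\bibitem[Orlitsky et~al.(2016)]{O} A. Orlitsky, A. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences} 113, 2016.
\bibitem[Powell et~al.(1989)]{PSS} J. Powell, J. Stock and T. Stoker. Semiparametric estimation of index coefficients. \emph{Econometrica} 57, 1989.
\bibitem[Robins et~al.(1992)]{RMN} J. Robins, S. Mark and W. Newey. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 1992.
\bibitem[Robins and Ritov(1997)]{RR} J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 1997.
\bibitem[Rosenbaum and Rubin(1983)]{RoRu} P. Rosenbaum and D. Rubin. The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 1983.
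\bibitem[Shah and Peters(2020)]{SP} R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 2020.
\bibitem[Valiant and Valiant(2011)]{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{Proceedings of STOC}, 2011.
\bibitem[Wald(1940)]{W} A. Wald. The fitting of straight lines if both variables are subject to error. \emph{Annals of Mathematical Statistics} 11, 1940.
\bibitem[Wu and Yang(2019)]{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 2019.
\bibitem[Yitzhaki(1996)]{Y} S. Yitzhaki. On using linear regressions in welfare economics. \emph{Journal of Business and Economic Statistics} 14, 1996.
\bibitem[Young and Shah(2024)]{YS} E. Young and R. Shah. ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471, 2024.
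\bibitem[Yu(2026)]{Yu} F. Yu. Identification and estimation of optimal continuous treatment effects. arXiv:2609.19031, 2026.
\bibitem[Zeng et~al.(2024)]{Z} Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

For $q\in\cQ$, let $G_q=\{g\in\cG:\|g\|\le3B,\ |g|\le q\}$. This set is convex and symmetric, and it contains a ball of $\cG$ around zero. For $g\in G_q$, let $[q,g]$ be the cell with $Y\in\{-1,1\}$ and density $(q(t)+yg(t))/2$. Its response is $g/q$. Since $\|tq\|\le3\|q\|$, we have $(a+bt)q\in G_q$ whenever $|a|+|b|\le1$. Every cell has $\var_P(T)\ge1/(12B)$.

By compactness, $\tau$ is bounded and $0<\underline w\le w\le\overline w$. If $\hat v$ and $\hat w$ estimate $\E v(P_X)$ and $\E w(P_X)$, then
\begin{equation}\label{ratio}
\Big|\frac{\hat v}{\max\{\hat w,\underline w\}}-\theta\Big|\le\frac{|\hat v-\E v(P_X)|+\sup|\tau|\,|\hat w-\E w(P_X)|}{\underline w}.
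\end{equation}
We write $Ph=\int h\,dP$, and $P^k$ for the $k$-fold product of $P$.

\subsection{Proof of Proposition \ref{p:dich}: Dichotomy}

We first prove a lower bound and an upper bound that apply to every effect measure.

\begin{lemma}\label{l:low}
There are positive constants $c_0,c_1,C_1,n_0$, depending only on the effect measure, with the following property. Let $\Pi_\pm$ be probability measures on $\cC_z$ with $\int P\,d\Pi_+=\int P\,d\Pi_-$. Write $\Delta f=\int f\,d\Pi_+-\int f\,d\Pi_-$ and $J=|\Delta v|+|\Delta w|$. Let $n\ge n_0$ and $1\le N\le c_0n\log n$, and let $x_0,\dots,x_N$ be distinct points of $\cX$.

Then there is a cell $P_*\in\cC_z$ such that the minimax risk is at least
\[
c_1\frac{JN}{n\log n}-C_1\frac{\sqrt N}n
\]
over the DGPs supported on these points that have $P_{x_0}=P_*$ and all other cells in the supports of $\Pi_\pm$.
\end{lemma}

\begin{proof}
\emph{Step 1: cell sizes.} Let $L=\lceil3\log n\rceil$ and $\Lambda=L/(30n)$. Let $y_0,\dots,y_L$ be the extremal points of the Chebyshev polynomial of degree $L$, transplanted to $[L^{-2},1]$. Let $\gamma_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. Then $\sum_j\gamma_jf(y_j)=f(0)$ for every polynomial $f$ of degree at most $L$. The $\gamma_j$ alternate in sign, so taking $f$ to be the Chebyshev polynomial gives
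\[
\sum_j|\gamma_j|=\frac12\Big[\Big(\frac{L+1}{L-1}\Big)^L+\Big(\frac{L-1}{L+1}\Big)^L\Big]\le5 .
\]
Let $(p,\xi)$ equal $(\Lambda y_j,\mathrm{sign}\,\gamma_j)$ with probability $|\gamma_j|/(5L^2y_j)$, and $(0,1)$ with the remaining probability. Then $0\le p\le\Lambda$ and
\begin{equation}\label{mom}
\E p\le\frac\Lambda{L^2},\qquad \E[\xi p]=\frac\Lambda{5L^2},\qquad \E[\xi p^i]=0\quad(2\le i\le L+1).
\end{equation}

\emph{Step 2: priors.} Choose $b\in\{-1,1\}$ so that $f=v-bw$ has $|\Delta f|=J$. Take $q$ with $s(q)=z$ and put $P_*=[q,btq]$, so that $f(P_*)=0$. Under hypothesis $\omega\in\{-1,1\}$, independently for $i=1,\dots,N$, draw $(p_i,\xi_i)$ as in Step 1 and then draw $P_{x_i}$ from $\Pi_{\omega\xi_i}$. Put $p_0=1$ and $P_{x_0}=P_*$, and let $\PP(X=x_i)$ be proportional to $p_i$.

\emph{Step 3: separation.} We have
\[
\theta=b+\frac SV,\qquad S=\sum_{i=1}^Np_if(P_{x_i}),\qquad V=w(P_*)+\sum_{i=1}^Np_iw(P_{x_i})\ge\underline w .
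\]
Let $S_\omega$ and $V_\omega$ be the prior means, and put $\theta_\omega=b+S_\omega/V_\omega$ and $u=N\Lambda/L^2=N/(30nL)$. By \eqref{mom}, $|S_\omega|\le u\sup|f|$ and $V_\omega\le(1+u)\overline w$. For small $c_0$ it follows that $|\theta_\omega-b|\le1/2$ and $V_\omega\le2\overline w$. Also $S_+-S_-=u\Delta f/5$ and $V_+-V_-=u\Delta w/5$. Hence
\[
|\theta_+-\theta_-|=\frac u5\,\frac{|\Delta f-(\theta_--b)\Delta w|}{V_+}\ge\frac{uJ}{20\overline w}.
\]
Similarly, $|\theta-\theta_\omega|\le(|S-S_\omega|+|V-V_\omega|)/\underline w$. The variances of $S$ and $V$ are at most a constant times $N\E p^2\le\Lambda u=N/(30n)^2$. Therefore $\E_\omega|\theta-\theta_\omega|\le C\sqrt N/n$.

\emph{Step 4: indistinguishability.} Consider the experiment in which cell $i$ supplies an independent Poisson$(2np_i)$ number of draws from $P_{x_i}$. Under either prior the cells are independent, and cell $0$ has the same law. Put
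\[
\Gamma_j^\pm=\int P^j\,d\Pi_\pm,\qquad a_j=\E\big[\xi\,e^{-2np}(2np)^j/j!\big].
\]
On the event that a cell $i\ge1$ has $j$ draws, its two laws differ by $a_j(\Gamma_j^+-\Gamma_j^-)$. By assumption, $\Gamma_j^+=\Gamma_j^-$ for $j=0,1$. Expand the exponential and use \eqref{mom}. The total variation distance for one cell is then at most
\[
\sum_{j\ge2}|a_j|\le\sum_{i>L}\frac{(4n\Lambda)^i}{i!}\le\sum_{i>L}\Big(\frac{2e}{15}\Big)^i\le e^{-L}\le n^{-3}.
\]
The distance for the whole experiment is at most $Nn^{-3}\le1/2$.

\emph{Step 5: conclusion.} Let $\hat\theta$ have maximal risk $R$ with $n$ observations. In the Poisson experiment, order the draws at random and apply $\hat\theta$ to the first $n$. Report $0$ if there are fewer than $n$. Call the result $\tilde\theta$. Given the DGP and the total count, the draws are i.i.d.\ from $\PP$. The total count is Poisson with mean at least $2n$, so it is below $n$ with probability at most $(2/e)^n$. Thus
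\[
\E_\omega|\tilde\theta-\theta_\omega|\le R+\sup|\tau|(2/e)^n+C\sqrt N/n\le R+C'\sqrt N/n .
\]
By Step 4 and the triangle inequality, the sum of the left side over $\omega=\pm1$ is at least $|\theta_+-\theta_-|/2$. Step 3 completes the proof.
\end{proof}

\begin{lemma}\label{l:up}
Let $K<\infty$ and $n\ge2$. Let $h$ be a bounded measurable function of $k$ observations of $(T,Y)$, with $P^kh^2\le A^2$ for all $P\in\cC$. Then $\E[P_X^kh]$ has an estimator whose mean absolute error on $\cM$ is at most
\[
CAk^4\Big(\frac1{\sqrt n}+\frac K{n\log n}\Big),
\]
where $C$ is an absolute constant. The estimator is zero if $k>n$.
\end{lemma}

\begin{proof}
Put $L=(\log n)/(32k^3)$, and define an entire function $\Phi$ and numbers $b_j$ by
\[
\Phi(y)=1-\Big(1-\frac{\sin^2\sqrt y}y\Big)^k,\qquad
\sum_{j\ge0}b_j\frac{\lambda^j}{j!}=\Phi(L\lambda)\sum_{i=1}^{k-1}i\frac{\lambda^i}{i!}.
\]
Since $\Phi(y)=1+O(y^k)$, we have $b_j=j$ for $j<k$. Since $0\le\Phi(y)\le k/y$ for $y>0$, a Poisson variable $M$ with mean $\lambda$ satisfies
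\begin{equation}\label{bias}
0\le\E b_M\le\lambda\Phi(L\lambda)\le k/L .
\end{equation}
The Taylor coefficients of $1-(\sin u)^2/u^2$ are bounded in absolute value by those of $e^{2u}$. The coefficient of $y^l$ in $\Phi$ is therefore at most $(2k)^{2l}/(2l)!$ in absolute value. For $i<k$ we also have $(i+l)!/i!\le k^ll!$. Hence
\begin{equation}\label{coef}
|b_j|\le k\sum_{l\ge0}(4k^3L)^l\frac{l!}{(2l)!}\le ke^{4k^3L}=kn^{1/8}.
\end{equation}

Suppose first that the sample size is Poisson with mean $n/2$. The cell counts $M_x$ are then independent Poisson variables with means $\lambda_x=n\PP(X=x)/2$. Let $U_x$ be the U-statistic with kernel $h$ in cell $x$ if $M_x\ge k$, and zero otherwise. Our estimator is
\[
\frac2n\sum_x(M_x-b_{M_x})U_x .
\]
The factor $M_x-b_{M_x}$ vanishes when $M_x<k$, so the $x$th summand has mean $(\lambda_x-\E b_{M_x})P_x^kh$. By \eqref{bias}, the bias is at most $2AKk/(nL)=64Ak^4K/(n\log n)$.

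For $M_x\ge k$, Hoeffding's variance bound for U-statistics gives $\var(U_x\mid M_x)\le A^2k/M_x$. By \eqref{coef} and the law of total variance, the $x$th summand has variance at most $A^2(4k\lambda_x+4k^2n^{1/4})$. The standard deviation of the estimator is thus at most $CAk(n^{-1/2}+\sqrt K\,n^{-7/8})$. This is of the required order, since
\[
2\sqrt K\,n^{-7/8}\le \frac K{n\log n}+n^{-3/4}\log n .
\]
With a sample of size $n$, draw the Poisson sample size independently, and report zero if it exceeds $n$. By Chebyshev's inequality, this adds at most $2A/n$ to the risk.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:dich}]
(a) Fix $z$ and $\varepsilon>0$. Suppose that a finite signed measure on $\cC_z$ annihilates $P\mapsto Ph$ for every continuous $h(t,y)$. Taking $h=1$ shows that it has total mass zero. It is therefore a multiple of $\Pi_+-\Pi_-$ for probability measures with $\int P\,d\Pi_+=\int P\,d\Pi_-$, and by collapsibility it annihilates $v$. The Hahn--Banach and Riesz theorems now give a continuous $h_z$ with $|v(P)-Ph_z|<\varepsilon$ on $\cC_z$.

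The set of cells in $\cC$ where this inequality fails is compact, and its image under the first stage is a compact set that omits $z$. So the inequality holds whenever $s(q_P)$ lies in some open neighborhood $O_z$ of $z$. Cover $s(\cQ)$ by finitely many $O_{z_j}$. Take continuous $\chi_j\ge0$, compactly supported in $O_{z_j}$, that sum to one on $s(\cQ)$. The function $h(t,y,z)=\sum_j\chi_j(z)h_{z_j}(t,y)$ is bounded and uniformly continuous, and
\[
|\E h(T_i,Y_i,Z_i)-\E v(P_X)|\le\varepsilon
\]
under every DGP. Hence $n^{-1}\sum_ih(T_i,Y_i,\hat Z_i)$ estimates $\E v(P_X)$ with risk at most $\varepsilon+o(1)$, uniformly on $\mathcal P_n$. The same argument applies to $w$. Use \eqref{ratio} and let $\varepsilon\downarrow0$.

(b) Choose $z$ and $\Pi_\pm$ that violate collapsibility, so that $J>0$. Take $q$ with $s(q)=z$, and compare the two DGPs with a common distribution of $X$ in which all cells equal $[q,\pm tq/(4\sqrt n)]$. Their estimands are $\pm1/(4\sqrt n)$. The Kullback--Leibler divergence between the two samples is at most $3/16$, because $a\log\frac{1+a}{1-a}\le3a^2$ for $0\le a\le1/4$. Pinsker's inequality gives $R_n(\cM_z)\ge cn^{-1/2}$. This proves the claim when $K\le\sqrt n\log n$.

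For larger $K$, apply Lemma~\ref{l:low} with $N=\min\{K-1,\lfloor c_0n\log n\rfloor\}$. The ratio of the second term in its bound to the first is $O(\log n/\sqrt N)=o(1)$. So $R_n(\cM_z)\ge c\min\{1,K/(n\log n)\}$ as well.

(c) The functions $P\mapsto P^kh$, with $k\ge1$ and $h$ continuous, form an algebra that contains the constants and separates the points of $\cC$. By the Stone--Weierstrass theorem, $v$ and $w$ are each uniformly within $\varepsilon$ of such a function. Lemma~\ref{l:up} and \eqref{ratio} give $\limsup_nR_n(\cM)\le C\varepsilon$, with $C$ independent of $\varepsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{c:class}}

\begin{lemma}\label{l:str}
Suppose that a measure is collapsible over $s$, and fix $z$. There are linear functionals $\ell,\ell^*$ on $\cG$ such that, for all $P\in\cC_z$,
\[
v(P)=\ell(g_P),\qquad w(P)=\ell(tq_P)+\ell^*(g_P),\qquad \ell(q_P)=\ell^*(q_P)=\ell^*(tq_P)=0 .
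\]
\end{lemma}

\begin{proof}
A mixture of cells with a common treatment density has that same density. By collapsibility, $v$ and $w$ are affine along such mixtures.

We first show that they depend only on $(q_P,g_P)$. Let $P,P'\in\cC_z$ share $(q,g)$. Let $P^-$ be the law of $(T,-Y)$ under $P$, and put $P_1=[q,tq]$. For $Q\in\{P,P'\}$, the mixture $(Q+P^-)/2$ has response zero, so $v(Q)=-v(P^-)$. The mixture $(Q+P^-+P_1)/3$ has response $t/3$, so
\[
v(P_1)=\tfrac13\big(w(Q)+w(P^-)+w(P_1)\big).
\]
These identities give $v(P)=v(P')$ and $w(P)=w(P')$. It therefore suffices to consider the cells $[q,g]$.

For fixed $q$, the maps $g\mapsto v([q,g])$ and $g\mapsto w([q,g])-w([q,0])$ are affine on $G_q$ and vanish at zero. They extend uniquely to linear functionals $\ell_q$ and $\ell_q^*$ on $\cG$. If $s(q)=s(\tilde q)=z$ and $g\in G_q\cap G_{\tilde q}$, then
\[
\tfrac12[q,g]+\tfrac12[\tilde q,0]=\tfrac12[q,0]+\tfrac12[\tilde q,g].
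\]
Collapsibility gives $\ell_q=\ell_{\tilde q}$ and $\ell_q^*=\ell_{\tilde q}^*$. Call the common functionals $\ell$ and $\ell^*$.

Finally, the cell $[q,(a+bt)q]$ has $\tau=b$. Thus, whenever $|a|+|b|\le1$,
\[
a\,\ell(q)+b\,\ell(tq)=b\big(w([q,0])+a\,\ell^*(q)+b\,\ell^*(tq)\big).
\]
Comparing coefficients gives $\ell(q)=\ell^*(q)=\ell^*(tq)=0$ and $w([q,0])=\ell(tq)$.
\end{proof}

Call $q\in\cQ$ \emph{slack} if $\min q>1/B$ and $\|q\|<B$. The uniform density is slack.

(i) A measure of the stated form is collapsible, because on $\cC_z$ it has
\[
v(P)=c(z)\,\E_P[(\phi(T)-z)Y],\qquad w(P)=c(z)\,\E_P[(\phi(T)-z)T].
\]
Conversely, suppose that the measure is collapsible and that $z=s(q)$ for a slack $q$. If $g\in\cG$ has $\int g=\int\phi g=0$, then for small $\varepsilon$ the density $q+\varepsilon g$ lies in $\cQ$ and has first stage $z$. Lemma~\ref{l:str} gives $\ell(g)=\ell^*(g)=0$. Every $g\in\cG$ with $\int(\phi-z)g=0$ is the sum of such a function and $(\int g)q$. Hence $\ell$ and $\ell^*$ are multiples of $g\mapsto\int(\phi-z)g$. At $g=tq$ this functional equals $\cov(\phi(T),T)>0$, so $\ell^*(tq)=0$ forces $\ell^*=0$. This is the stated form on $\cC_z$.

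For an arbitrary cell $P$, the cell $(1-\varepsilon)P+\varepsilon[1,0]$ has a slack density, and its first stage depends only on $s(q_P)$ and $\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $\tau(P)=\cov_P(\phi(T),Y)/\cov_P(\phi(T),T)$ and that $w(P)/\cov_P(\phi(T),T)$ depends only on $s(q_P)$. This ratio is positive and continuous on the compact set $\cC$, so it is a positive continuous function of $s(q_P)$.

(ii) If $s$ is constant, then $\ell$ vanishes on $\cQ$, which spans $\cG$. Then $w([q,0])=\ell(tq)=0$, a contradiction.

(iii) Suppose that one of these measures is collapsible over $s$, and that $s(q)=s(\tilde q)$. Write $A_q$ for its weight function. For small smooth $g$ with compact support in $(0,1)$, integration by parts gives
\[
v([q,g])=\int A_q\,(g/q)'=-\int g\,A_q'/q .
\]
By Lemma~\ref{l:str}, $A_q'/q=A_{\tilde q}'/\tilde q$. For the three measures, $A_q'/q$ equals $(\log q)'$, $2q'$ and $1-2F$. Each of these determines the density, so $q=\tilde q$ and $s$ is injective. But for small $\varepsilon$, the set $\cQ$ contains the $k$-dimensional sphere
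\[
\Big\{1+\varepsilon\sum_{j=1}^{k+1}a_j\cos(\pi jt):|a|=1\Big\}.
\]
By the Borsuk--Ulam theorem, no continuous map from this sphere to $\R^k$ is injective. \qed

\subsection{Proof of Proposition \ref{p:main}: Uniqueness}

By Corollary~\ref{c:class}(i) with $\phi(t)=t$, the regression measures are exactly the measures that are collapsible over the mean.

(a) Let $\mathsf H$ be the orthogonal projection of $\R^n$ onto the span of the constant and the sample controls. Put $\nu_i=T_i-\E[T_i\mid X_i]$. Given the controls, the $\nu_i$ are independent and centered, with variances at most $1/4$. Hence $\E|\mathsf H\nu|^2\le(d+1)/4$. On $\Mlin$, the fitted values $\mathsf HT$ differ from the conditional means by $\mathsf H\nu$. So Proposition~\ref{p:dich}(a) applies when $d/n\to0$.

The OLS coefficient is $\hat v/\hat w$, where $n\hat v=\nu'Y-\nu'\mathsf HY$ and $n\hat w=\nu'\nu-|\mathsf H\nu|^2$. Put $\bar Y_i=\E[Y_i\mid X_i]$. Conditioning on the controls gives
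\[
\E|\nu'\mathsf H\bar Y|\le\frac{\sqrt n}2,\qquad
\E|\nu'\mathsf H(Y-\bar Y)|\le\big(\E|\mathsf H\nu|^2\,\E|\mathsf H(Y-\bar Y)|^2\big)^{1/2}\le\frac{d+1}2 .
\]
Moreover, $\nu'Y/n$ and $\nu'\nu/n$ are averages of bounded i.i.d.\ variables with means $\E\cov(T,Y\mid X)$ and $\E\var(T\mid X)$. The bound for the NRWE follows from \eqref{ratio}.

(b) When the first stage is the mean, $\cM_z\subset\Mlin\subset\cM$. Apply parts (b) and (c) of Proposition~\ref{p:dich}.

(c) Apply the same two parts with a constant first stage, using Corollary~\ref{c:class}(ii).

(d) Neither measure is a regression measure. For the average slope, $w=1$ and the variance is not a function of the mean. For the Gini measure, use Corollary~\ref{c:class}(iii). So (b) gives the lower bound. Since $\theta$ is bounded, we need the upper bound only for $K\le n\log n$.

For the Gini measure, $v$ and $w$ are the expectations under $P^2$ of $\frac12\mathrm{sign}(T_1-T_2)(Y_1-Y_2)$ and $\frac12|T_1-T_2|$. Apply Lemma~\ref{l:up} and \eqref{ratio}. For the average slope,
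\[
\beta(P)=\sum_{j\ge0}\cov_P(T,Y)\,(1-\var_P(T))^j=\sum_{j\ge0}P^{2j+2}h_j,
\]
where
\[
h_j=\tfrac12(T_1-T_2)(Y_1-Y_2)\prod_{i=1}^j\big(1-\tfrac12(T_{2i+1}-T_{2i+2})^2\big).
\]
Each factor in the product lies in $[0,1]$, so $P^{2j+2}h_j^2\le(1-1/(12B))^j$. Add the estimators from Lemma~\ref{l:up}, only finitely many of which are nonzero. The result has the required risk because $\sum_j(2j+2)^4(1-1/(12B))^{j/2}<\infty$. \qed

\subsection{Proof of Proposition \ref{p:smooth}}

Take the mean as the first stage, so that each $\cC_z$ is compact and convex. The integral of a continuous affine function on such a set equals its value at the barycenter. Since the measure is not collapsible, either $v$ or $w$ fails to be affine on some $\cC_z$. By continuity it fails at a midpoint. So there is a segment $Q_u=(1-u)Q_0+uQ_1$ in $\cC_z$ along which its values $f(u)$ satisfy $f(0)-2f(\frac12)+f(1)\ne0$.

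For every even integer $M$,
\[
f(0)-2f(\tfrac12)+f(1)=\sum_{j=1}^{M-1}\min\{j,M-j\}\Big[f\big(\tfrac{j-1}M\big)-2f\big(\tfrac jM\big)+f\big(\tfrac{j+1}M\big)\Big].
\]
The coefficients sum to $M^2/4$, so for some $j$ the bracket is at least $c/M^2$ in absolute value. Put $Q=Q_{j/M}$. Let $\Pi_-$ be the point mass at $Q$, and let $\Pi_+$ be uniform on $Q_{(j-1)/M}$ and $Q_{(j+1)/M}$. Then $J\ge c/(2M^2)$.

Let $N=\lfloor c_0n\log n\rfloor$. Place $x_1,\dots,x_N$ on a grid in $[0,\frac12]^d$ with spacing $\delta\asymp N^{-1/d}$, and put $x_0=(1,\dots,1)$. Let $M$ be the smallest even integer above $\delta^{-\alpha}$. Let $\chi:\R^d\to[0,1]$ be smooth, with $\chi(0)=1$ and support in the open ball of radius $\frac12$. Extend each DGP in Lemma~\ref{l:low} to all $x$ by
\[
P_x=Q+\sum_{i=1}^N\chi\Big(\frac{x-x_i}\delta\Big)(P_{x_i}-Q)+\chi\big(2(x-x_0)\big)(P_*-Q).
\]
The bumps have disjoint supports, so $P_x\in\cC_z$. Each $P_{x_i}-Q$ is zero or $\pm(Q_1-Q_0)/M$. Hence the derivatives in $x$ up to order $\alpha$ are bounded by a constant $H_0(B,d,\alpha)$. Lemma~\ref{l:low} gives
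\[
R_n(\Mlin^{\alpha,H})\ge c'(n\log n)^{-2\alpha/d}-C\sqrt{(\log n)/n},
\]
and the first term dominates because $2\alpha/d<1/2$. \qed

\subsection{Proof of Proposition \ref{p:twin}: Linear Twins}

Let $\zeta$ be the sign of $Y$ minus a conditional median given $(T,X)$. Where $Y$ equals the median, give $\zeta$ a value in $[-1,1]$ that makes $\E[\zeta\mid T,X]=0$. Then $\E[\zeta Y\mid T,X]=\sigma$. Put $M=2\rho$, and introduce a variable $U\in\{-1,1\}$ with
\[
\E[U\mid T,X,Y]=\frac rM+\frac{M^2-r^2}{M\sigma}\,\zeta ,
\]
where $r$ and $\sigma$ are evaluated at $(T,X)$. The right side lies in $[-1,1]$ because $M+|r|\le3\rho\le\sigma$.

We have $\E[U\mid T,X]=r/M$. The normal equations for the within-cell projection give $\E[U\mid X]=\E[UT\mid X]=0$. Thus $U$ is a fair coin independent of $X$, and $\E[T\mid X,U]=\E[T\mid X]$. The density of $T$ given $(X,U)$ is $q_{P_X}(1+Ur/M)$.

Let $D=Y-a(X)-\beta(X)T$. Then
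\[
\E[D\mid T,X]=r=M\,\E[U\mid T,X],\qquad \E[UD\mid T,X]=\frac{r^2}M+\frac{M^2-r^2}M=M .
\]
So $D-MU$ is conditionally orthogonal to both $1$ and $U$. Since $U$ is binary, this means that
\[
\E[Y\mid T,X,U]=a(X)+MU+\beta(X)T .
\]

Partition $\cX$ into finitely many Borel sets $S_j$. For signs $\omega=(\omega_j)$, let $\PP_\omega$ keep the distribution of $X$ and, for $x\in S_j$, draw $(T,Y)$ from its law given $X=x$ and $U=\omega_j$. Each $\PP_\omega$ is a linear twin. Its treatment densities are at least $1/(2B)$. The norms required of its cells are bounded in terms of $B$ and $\rho$, because $q_{P_x}r=g_{P_x}-(a+\beta t)q_{P_x}$ and $a,\beta$ are bounded in terms of $B$. Let $\mathcal T$ consist of all these twins, over all partitions.

Now draw the $\omega_j$ as independent fair signs. If $X_1,\dots,X_n$ fall in distinct sets $S_j$, the conditional law of the sample under the mixture of the $\PP_\omega^n$ equals its conditional law under $\PP^n$. The total variation distance is therefore at most $\frac12n^2\sum_j\PP(X\in S_j)^2$. Along refining partitions that separate points, the sum decreases to $\sum_x\PP(X=x)^2$. \qed

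\subsection{Proof of Corollary \ref{c:any}}

Let $r$ be the nonlinear part of the response under $\PP$. Let $\PP'$ have the same distribution of $(T,X)$, and hence the same $W$, with $Y\in\{-1,1\}$ and $\E[Y\mid T,X]=\varepsilon r$. Its within-cell slopes are zero, and its noise is $\sigma=1-\varepsilon|r|$. For small $\varepsilon>0$, it lies in $\Mlin$ and satisfies the conditions of Proposition~\ref{p:twin}.

Every twin of $\PP'$ has zero marginal effects, so its estimand is zero whatever its weights are. Take an estimator that is uniformly consistent on $\Mlin$ with constant $\max\{B,B'\}$. It converges to zero uniformly over the twins, and so, by Proposition~\ref{p:twin}, it converges to zero under $\PP'$. It also converges to $\theta(\PP')=\varepsilon\int\partial_tr\,dW$. Hence $\int\partial_tr\,dW=0$, and
\[
\theta(\PP)=\int\big(\beta(x)+\partial_tr(t,x)\big)\,dW=\int\beta(x)\,dW_X(x).
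\]
This proves the corollary. \qed

\end{document}
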